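# Lower Bounds for Rolling Horizon Investment with Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long run investment in Markov markets with known distribution and proportional transaction costs. A rolling rule maximizes, every day, a weighted sum of expected future log-returns and carries out the first trade. The discounted experts and the one-step algorithm of Györfi and Vajda are rules of this kind. We bound from below the growth rate that such a rule loses in the worst market, with no limit on the number of assets. Let $\kappa\le1/2$ be the logarithmic cost of an exchange. For nonincreasing weights that look at most $k$ days ahead, the least possible loss lies between $(4e^{-19\kappa}-o(1))\kappa/k$ and $4\kappa/k$. Linear weights lose order $\kappa\log k/k$ for fixed $\kappa\le1/5$ and large $k$. In the limit of small costs, geometric weights are optimal for their mean horizon, and the loss of every finite weight sequence is determined within a factor of 8.

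## 1 Introduction

This paper asks how much can be gained by changing the way in which a growth oriented investor weights the future. Without transaction costs the question does not arise, since it suffices to plan one day ahead (Algoet and Cover [1]). With costs, today's trade affects all later days. Building on Schäfer [11], Györfi and Vajda [4] obtained two almost surely growth optimal strategies for Markov markets from geometrically discounted plans. A geometric plan involves the entire future. One would like to know whether other weights do better, and what it costs to stop the plan after $k$ days.

It is known from other control problems that simply cutting off the plan can fail (Lin, Liu, Wierman and Andrew [7], Müller and Grüne [8]). As a remedy, Schwenkel et al. [13] proposed linearly decreasing weights. In [12] a large class of shapes is shown to be asymptotically optimal for a fixed dissipative system, and the shapes are compared numerically.

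Quantitative upper bounds come from fixed point theory, because weighted planning is a Halpern iteration. Sabach and Shtern [10] bounded its residual by order $1/k$. Contreras and Cominetti [3] showed that the best asymptotic constant in normed spaces is 4; see also [2]. Lee and Ryu [6] used the iteration for average reward control. The lower bounds in these papers concern the residual, and a large residual need not cause any loss. The lower bound examples of [6], for instance, have a single action.

We prove lower bounds on the growth rate that is actually lost, within the market model of [4]. For smooth log-concave weights, long horizons and small costs, the loss is asymptotically the cost times the Fisher information of the weights. To our knowledge, matching lower bounds of this kind were not known for the long run performance of weighted planning. Our main construction makes the investor postpone an exit forever. This mechanism appears in [8], and earlier in the work of Strotz [14] and O'Donoghue and Rabin [9] on inconsistent planning. The difficulty is to extract almost the whole residual every day, although the utility is concave and any two assets can be exchanged at the same cost.

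Section 2 describes the model and Section 3 recalls the upper bound. The results are stated in Section 4, summarized in Section 5 and proved in Section 6.

## 2 Mathematical Setup: Rolling Horizon Investment

There are $d$ assets. The vector $\mathbf X_n$ lists their gross returns between dates $n-1$ and $n$. As in [4], $\{\mathbf X_n\}$ is a homogeneous Markov process with known transition law and values in some cube $[a_1,a_2]^d$, $0<a_1<a_2<\infty$. For commission rates $c_s,c_p\in(0,1)$ on sales and purchases, put
$$\gamma=\frac{1-c_s}{1+c_p},\qquad \kappa=\log\frac1\gamma .$$
Selling one dollar of an asset pays for $\gamma$ dollars of another. The experiments in [4] use $c_s=c_p=0.0015$, so that $\kappa\approx0.003$.

Write $|\mathbf y|=\sum_jy_j$ for dollar holdings $\mathbf y\in\mathbb R_+^d$. A trade leads from $\mathbf y$ to a nonzero point of
$$K(\mathbf y)=\Big\{\mathbf z\in\mathbb R_+^d:\ |\mathbf z|+(1-\gamma)\sum_j(y_j-z_j)^+\le|\mathbf y|\Big\}.$$
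Equality here is the cost equation of [4]. The inequality also permits discarding money, which is never optimal. A strategy chooses $\mathbf z_n\in K(\mathbf y_n)$ on the basis of the past, and then $\mathbf y_{n+1}=\mathbf z_n\circ\mathbf X_{n+1}$, the coordinatewise product. Its wealth is $S_n=|\mathbf y_n|$. Conditional expectation given the history up to date $n$ is denoted by $\mathbb E_n$.

By *weights* we mean a summable sequence $1=\alpha_0\ge\alpha_1\ge\dots\ge0$. They have *length* $k$ if $\alpha_{k-1}>0=\alpha_k$. Let $\tau$ be independent of the market, with $\mathbb P\{\tau>t\}=\alpha_t$. Its mean is $\mathbb E\tau=\sum_t\alpha_t$ and its hazard rates are
$$h_t=1-\alpha_{t+1}/\alpha_t .$$
We put $h_{-1}=0$, and $h_t=1$ when $\alpha_t=0$.

**Rolling rule.** At each date $n$, find a plan of future trades that maximizes
$$\mathbb E_n\sum_{t\ge0}\alpha_t\log\frac{S_{n+t+1}}{S_{n+t}}=\mathbb E_n\log\frac{S_{n+\tau}}{S_n},$$
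and carry out its first trade.

**Remark 1.** The rule is a time invariant recursion in the sense of [4]. Weights of length 1 give Algorithm 2 of that paper. The weights $(1-\delta)^t$ give the experts of its Strategy 2, while its Strategy 1 uses these weights with $\delta=\delta_n\downarrow0$.

The *loss* $L(\alpha)$ is the least number such that
$$\limsup_{n\to\infty}\frac1n\log\frac{S_n'}{S_n}\le L(\alpha)\quad\text{a.s.}$$
for every $d$, every market as above and all initial holdings. Here $S_n$ is the wealth of the rolling rule, with any measurable resolution of ties, and $S_n'$ is the wealth of any other strategy.

## 3 The Related Fixed Point Iteration

For bounded functions $G(\mathbf y,\mathbf x)$ that are measurable in $\mathbf x$, and continuous and scale invariant in $\mathbf y$, define
$$(TG)(\mathbf y,\mathbf x)=\max_{\mathbf z\in K(\mathbf y)}\mathbb E\Big\{\log\frac{|\mathbf z\circ\mathbf X_1|}{|\mathbf y|}+G(\mathbf z\circ\mathbf X_1,\mathbf X_1)\ \Big|\ \mathbf X_0=\mathbf x\Big\}.$$
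Let $U_t$ be the optimal planning value for the hazard rates $h_t,h_{t+1},\dots$. Dynamic programming gives
$$U_t=T\big((1-h_t)U_{t+1}\big).\tag{1}$$
Read backwards in $t$, this is Halpern's iteration anchored at zero. Put
$$V(\alpha)=\sum_{t\ge0}\alpha_t|h_t-h_{t-1}|,\qquad I(\alpha)=\sum_{t\ge0}\alpha_t(h_t-h_{t-1})=\sum_{t\ge0}\alpha_th_t^2 .$$
The number $I(\alpha)=\sum_t(\alpha_t-\alpha_{t+1})^2/\alpha_t$ is a discrete Fisher information. It equals $V(\alpha)$ when $h_t$ is nondecreasing. The usual residual estimate (cf. [3], [10]) yields the following bound, for which we claim no novelty.

**Proposition 1.** *For all weights, $L(\alpha)\le\kappa V(\alpha)$.*

**Table 1.** Four choices of weights. The last three have length $k$, and $H_k=\sum_{u=1}^k1/u$.

| Weights | $\alpha_t$ | $V(\alpha)=I(\alpha)$ |
|---|---|---|
| geometric | $(1-\delta)^t$ | $\delta$ |
| truncated | $1$ | $1$ |
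| linear | $1-t/k$ | $H_k/k$ |
| quadratic | $\frac{(k-t)(k-t+1)}{k(k+1)}$ | less than $4/(k+1)$ |

## 4 Lower Bounds for Rolling Rules

The main bound involves a smoothed version of $I(\alpha)$:
$$J_\epsilon(\alpha)=\sum_{t\ge0}\alpha_t^{1+\kappa}h_t\sum_{s=0}^t\epsilon(1-\epsilon)^{t-s}h_s .$$

**Theorem 1.** *Assume that the weights have finite length and that $\kappa\le\epsilon\le1/2$. Then*
$$L(\alpha)\ge e^{-16\epsilon}\,\kappa\,J_\epsilon(\alpha).$$

**Remark 2.** For length $k$, the bound is approached by irreducible finite Markov chains with $k+3$ assets and returns in $[\gamma^8,1/\gamma]$. The loss occurs for every initial portfolio and every resolution of ties. The competitor buys one asset and holds it.

**Corollary 1.** *Let $A$ be continuous and nonincreasing on $[0,1]$, with $A(0)=1$ and $A(1)=0$. Assume that it is positive, continuously differentiable and log-concave on $[0,1)$. Let $\alpha^{(k)}_t=A(t/k)$ for $t\le k$, and let $\kappa\le1/2$. Then*
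$$e^{-16\kappa}\int_0^1A^{\kappa}\frac{A'^2}{A}\le\liminf_{k\to\infty}\frac{kL(\alpha^{(k)})}{\kappa}\le\limsup_{k\to\infty}\frac{kL(\alpha^{(k)})}{\kappa}\le\int_0^1\frac{A'^2}{A}.$$

The left side tends to the right side as $\kappa\to0$. Next we optimize over all weights, with no regularity assumption.

**Theorem 2.** *Let $\kappa\le1/2$.*

*(i) Let $L_k$ be the infimum of $L(\alpha)$ over weights of length at most $k$. Then*
$$\liminf_{k\to\infty}kL_k\ge4\kappa e^{-19\kappa},$$
*while the quadratic weights give $L_k<4\kappa/(k+1)$.*

*(ii) All weights, of finite length or not, satisfy*
$$L(\alpha)\ge\frac{(1-\gamma)^{1/\gamma}}{\mathbb E\tau},$$
*while geometric weights satisfy $L(\alpha)\le\kappa/\mathbb E\tau$.*

**Remark 3.** In both parts the ratio of the constants tends to 1 as $\kappa\to0$. At the commission used in [4] they differ by less than 6% in (i) and by less than 2% in (ii). Thus no reweighting with the same mean horizon lowers the worst case loss of the experts of [4] by more than 2%.

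**Theorem 3.** *(i) For all weights of finite length,*
$$\frac{V(\alpha)}8\le\liminf_{\kappa\to0}\frac{L(\alpha)}\kappa\le\limsup_{\kappa\to0}\frac{L(\alpha)}\kappa\le V(\alpha).$$

*(ii) Fix $\kappa\le1/5$. For all sufficiently large $k$, the linear weights of length $k$ satisfy*
$$\frac{\kappa\log k}{4k}\le L(\alpha)\le\frac{\kappa H_k}{k}.$$

So far the market has depended on the weights. Against truncated weights, one market serves for all lengths.

**Theorem 4.** *Let $\kappa\le1/2$. There is an irreducible Markov market with two assets and eight states in which buying and holding one asset gives wealth $S_n'$ with*
$$\liminf_{n\to\infty}\frac1n\log\frac{S_n'}{S_n}\ge\frac\kappa{140}\quad\text{a.s.}$$
*Here $S_n$ is the wealth of either of the following strategies:*

*(i) use truncated weights of length $k_n$ at date $n$, for any nondecreasing sequence $k_n=o(n)$;*

*(ii) divide the initial capital in any way among separate accounts that use truncated weights of lengths $1,2,\dots$.*

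**Remark 4.** Both theorems of [4] therefore become false if the discount $\delta$ is replaced by a cutoff after $\lceil1/\delta\rceil$ days.

## 5 Summary

For small costs, the residual bound describes the growth that a rolling rule loses in the worst market. It is asymptotically exact for long, smooth, log-concave weights, and correct within a factor of 8 for all weights of finite length. Up to a factor that tends to 1 with vanishing cost, geometric weights are best for a given mean horizon and quadratic weights are best for a given large maximal horizon.

Theorems 1, 2(i) and 3 use a number of assets that grows with the horizon. We have not determined the best constants for a fixed number of assets, nor closed the gap $e^{19\kappa}$ at a fixed cost. These lower bounds concern rolling rules, and say nothing about other ways of using forecasts.

## 6 Proofs

**Proof of Proposition 1.** Put $\|G\|=\sup_{\mathbf x,\mathbf y,\mathbf y'}(G(\mathbf y,\mathbf x)-G(\mathbf y',\mathbf x))$. The set $K(\mathbf y)$ contains every $\mathbf z$ with $|\mathbf z|\le\gamma|\mathbf y|$, so $\|TG\|\le\kappa$. The operator $T$ is monotone, and adding a function of $\mathbf x$ to $G$ adds a function of $\mathbf x$ to $TG$. Hence $\|TG-TG'\|\le\|G-G'\|$.

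Let $r_t=\|(1-h_{t-1})U_t-(1-h_t)U_{t+1}\|\le2\kappa$. By (1),
$$r_t\le\kappa|h_t-h_{t-1}|+(1-h_t)\|U_t-U_{t+1}\|\le\kappa|h_t-h_{t-1}|+(1-h_t)r_{t+1}.$$
For $G=(1-h_0)U_1$ this gives $\|TG-G\|=r_0\le\kappa V(\alpha)$. Every strategy satisfies
$$\mathbb E_n\Big\{\log\frac{S_{n+1}}{S_n}+G(\mathbf y_{n+1},\mathbf X_{n+1})\Big\}-G(\mathbf y_n,\mathbf X_n)\le(TG-G)(\mathbf y_n,\mathbf X_n),$$
with equality for the rolling rule. Subtract the two relations and average over $n$. The terms with $G$ telescope, and the averages of the bounded martingale differences tend to zero a.s. ∎

**Test markets.** In our examples $\mathbf X_n$ is a function of an observed finite Markov chain $Z_n$. Multiply all returns by a common factor $\chi(Z_n)\in[\gamma,1]$, chosen so that different states give different return vectors. Then the returns themselves form a Markov chain. This changes no decision and no ratio of wealths, so we omit the factor.

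We call such a market a *test market* if it has the following two properties.

- Every asset $j$ has a nonincreasing *base price*, and the ratio $P_n(j)$ of its price to its base price lies in $[\gamma,1]$.
- One asset is cash, with price 1. Another, $D$, has price $e^{-fn}$, where $0<f\le\kappa$. For these two, $P_n=1$.

Base prices play the role of the shadow prices of [5]. Neither a trade nor the passage of time increases the value of holdings at base prices. Hence all returns are at most $1/\gamma$, and every strategy has
$$S_s\le S_t/\gamma\qquad(s\ge t).\tag{2}$$

Consider an investor who holds just one dollar, in $D$, and call the current date 0. Fix any optimal plan and let $S_t$ be its wealth. Note that $S_t\le1$. Put
$$m_{t+1}=\frac{\alpha_th_t}{S_{t+1}},\qquad M_t=\mathbb E_t\sum_{s>t}m_s,\qquad \tilde h_t=\frac{m_{t+1}}{m_{t+1}+M_{t+1}}\quad(\text{when }\alpha_t>0).$$
Let $R_t(j)$ be the supremum of $\mathbb E_t\sum_{s>t}m_sS_s'$ over plans that hold just one dollar, in asset $j$, after the trade of date $t$. Valuation at base prices gives
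$$R_t(j)\le M_t/P_t(j).\tag{3}$$
A trade moves certain fractions of each holding to other assets, and these fractions can be applied to each dollar separately. So the corresponding supremum for holdings $\mathbf z$ is $\sum_jz_jR_t(j)$. For weights of length $k$ we get $R_k=0$ and
$$R_t(j)=\mathbb E_t\Big\{X^{(j)}_{t+1}\Big(m_{t+1}+\max\big\{R_{t+1}(j),\ \gamma\max_iR_{t+1}(i)\big\}\Big)\Big\}.\tag{4}$$

**Lemma 1.** *In a test market, the fixed optimal plan also maximizes $\mathbb E\sum_tm_tS_t'$. If $R_0(D)>\gamma R_0(j)$ for all $j\ne D$, it makes no trade at date 0. Moreover,*
$$\frac{\gamma\alpha_t}{S_t}\le M_t\le\frac{\alpha_t}{\gamma S_t},\qquad\gamma h_t\le\tilde h_t\le\frac{h_t}\gamma,\tag{5}$$
$$\mathbb E_t\sum_{s>t}m_s\sum_{u=t}^{s-1}h_u\le\frac{M_t}\gamma.\tag{6}$$

*Proof.* The wealth processes of plans form a convex set. Differentiate $\mathbb E\log((1-\lambda)S_\tau+\lambda S_\tau')$ at $\lambda=0$, using monotone convergence. This gives the Kuhn–Tucker inequality $\mathbb E\sum_tm_tS_t'\le1$ (cf. [1]), with equality for $S'=S$. If the first trade led to holdings $\mathbf z$ with $z_D<1$, the hypothesis would give $1\le\sum_jz_jR_0(j)<R_0(D)\le1$.

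Apply the same inequality to a plan that deviates only after a given history up to date $t$, and then moves everything to cash. It gives $\gamma S_tM_t\le\alpha_t$. The lower bound on $M_t$ follows from (2). Therefore $m_{t+1}+M_{t+1}$ lies between $\gamma\alpha_t/S_{t+1}$ and $\alpha_t/(\gamma S_{t+1})$, which proves (5). The left side of (6) equals $\mathbb E_t\sum_{u\ge t}h_u(m_{u+1}+M_{u+1})$, and each summand is at most $m_{u+1}/\gamma$. ∎

**Lemma 2.** *Suppose that in a test market no optimal plan begins with a trade when all wealth is in $D$, whatever the date and state. Then $L(\alpha)\ge f$.*

*Proof.* An investor who starts in $D$ stays there and loses at rate $f$ against cash. This proves the lemma. We also show that the starting position can be forced, as claimed in Remark 2.

Call a period *altered* if all returns in it, except that of $D$, are multiplied by $\gamma^5$. If $u>0$ dollars are left outside $D$ before such a period, they are worth at most $\gamma^4u$ after it. Moved to $D$, they would be worth at least $\gamma^2u$, which buys any holdings of total $\gamma^3u$. So the rule enters an altered period with everything in $D$, and altering the first period forces the start.

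For length $k$, we may instead alter every $N$th period, where $N$ is large. In each cycle the rule stays in $D$ for $N-k$ periods, because its plans do not yet reach the next altered period. By (2), its log-wealth changes by at most $-f(N-k)+\kappa$ per cycle, while that of cash changes by $-5\kappa$. The resulting rate of loss is at least $f-O(1/N)$. ∎

**Proof of Theorem 1.** Let $k$ be the length. Put
$$\theta=\kappa e^{-10\epsilon},\qquad\beta=\kappa e^{-5\epsilon},\qquad\eta=2\kappa\theta,\qquad f=\kappa e^{-16\epsilon}J_\epsilon(\alpha).$$
Since $0<J_\epsilon(\alpha)\le\sum_t\alpha_th_t=1$, we have $0<f\le\kappa$. Also
$$\eta\le\theta\le\beta,\qquad\beta+\eta\le\kappa,\qquad2\beta\le\kappa+\theta,\qquad\theta e^{3\epsilon}+\eta\le\beta.\tag{7}$$
The third relation compares a geometric and an arithmetic mean. The others follow from $\eta\le2\epsilon\theta$ and $\epsilon\le1/2$.

For $a\ge0$ let $\tau_a\ge1$ have hazard rates $h_a,h_{a+1},\dots$. Put $\omega(a,t)=\mathbb P\{\tau_a\le\tau_t'\}$, where the two variables are independent. Conditioning on the first step gives
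$$\omega(a,t)\le h_a+(1-h_t)\,\omega(a+1,t+1),\qquad\omega(a,0)\le h_a+\omega(a+1,0).\tag{8}$$
Comparing three independent variables with the laws of $\tau_a,\tau_0,\tau_t$ gives
$$0\le\omega(a,0)+\omega(0,t)-\omega(a,t)\le1,\qquad\omega(t,0)+\omega(0,t)\ge1.\tag{9}$$

*The market.* Besides cash and $D$ there are $k+1$ *ladder assets*, indexed by $i=0,\dots,k$. At date $n$, asset $i$ has *age* $(n-i)\bmod(k+1)$. In a period that it begins at age $a$, its base price is multiplied by $e^{-\theta h_a}$.

Each date is *special* with probability $\epsilon$, independently of the others. On ordinary dates all prices equal base prices. On special dates a ladder asset of age $a$ has
$$P_n=e^{-\beta}\quad(a=0),\qquad P_n=e^{-\theta\omega(a,0)}\quad(1\le a\le k).$$
This is a test market with returns in $[\gamma^2,1/\gamma]$. We verify the no-trade condition of Lemma 1, whether or not date 0 is special.

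*Step 1: upper bounds on $R_t$.* Put $\bar R_t(j)=M_t$ for cash and $D$. For a ladder asset of age $a$ at date $t$, put
$$\bar R_t(j)=M_t\,e^{\eta-\theta\omega(a,t)}/P_t(j).$$
We claim that $R_t\le\bar R_t$. Let $\ell_t=\eta-\theta\omega(0,t)$. By (7) and (9), all the numbers $\bar R_t(j)$ lie in
$$[M_te^{\eta-\theta},M_te^{\eta}]\ \text{ on ordinary dates},\qquad[M_te^{\ell_t-\eta},M_te^{\ell_t+\beta}]\ \text{ on special dates}.\tag{10}$$
In both cases $\gamma\max_i\bar R_t(i)\le\bar R_t(j)$ for every $j$.

For cash and $D$ the claim is (3). For ladder assets we use backward induction from $R_k=\bar R_k=0$. Let $j$ have age $a$ at date $t$ and age $a'$ at date $t+1$. Put $\omega'=\omega(a',t+1)$ and $z=\theta\omega'-\eta$. By (4), the preceding observation and $P_{t+1}\le1$,
$$P_t(j)R_t(j)\le e^{-\theta h_a}\,\mathbb E_t\Big\{(m_{t+1}+M_{t+1})\big[\tilde h_t+(1-\tilde h_t)e^{-z}\big]\Big\}.$$
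If $a=k$, the square bracket is at most $e^\eta$. This suffices, because $h_k=\omega(k,t)=1$. If $a<k$, then (5) gives
$$\tilde h_t(e^z-1)\le e^{2\kappa}h_t\theta(\omega'-2\kappa)^+\le\theta h_t\omega'.$$
So the bracket, which equals $e^{-z}(1+\tilde h_t(e^z-1))$, is at most $e^{\eta-\theta(1-h_t)\omega'}$. The first inequality in (8) completes the induction.

*Step 2: the value of buying now.* Let $F$ be the asset of age 0 at date 0. Normalize its base price to $\pi_t=\exp(-\theta\sum_{s<t}h_s)$, and put
$$B_t=\mathbb E_t\sum_{s>t}m_sP_s(F)\,\pi_s/\pi_t .$$
A dollar kept in $F$ from date $t$ on has value $B_t/P_t(F)$.

Given the history up to date $s-1$, the wealth $S_s$ has two possible values, $S_s^{\rm sp}$ and $S_s^{\rm or}$, according as date $s$ is special or ordinary. They satisfy
$$\gamma S_s^{\rm or}\le S_s^{\rm sp}\le S_s^{\rm or}.\tag{11}$$
Hence $\mathbb E_{s-1}\{m_s\mathbb 1_{\{s\text{ special}\}}\}\le(\epsilon/\gamma)\,\mathbb E_{s-1}m_s$. For $t<s\le k$,
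$$P_s(F)\,\pi_s/\pi_t\ge1-\theta\,\mathbb 1_{\{s\text{ special}\}}-\theta\sum_{u=t}^{s-1}h_u .$$
Together with (6) this gives $B_t\ge(1-x)M_t$, where $x=\theta(1+\epsilon)/\gamma\le\theta e^{2\epsilon}\le\epsilon$. Since $-\log(1-x)\le x(1+x)\le\theta e^{3\epsilon}$, relation (7) yields
$$B_t\ge e^{\eta-\beta}M_t.\tag{12}$$

It follows that $B_t/P_t(F)\ge\gamma\max_i\bar R_t(i)$ for $t\ge1$. On ordinary dates this is immediate from (10) and (12). On special dates it follows from (10), (12) and
$$\eta-\beta+\theta\omega(t,0)\ge\ell_t+\theta-\beta\ge\ell_t+\beta-\kappa,$$
where we used (9) and (7). Thus selling $F$ never helps in (4), and by backward induction $R_t(F)=B_t/P_t(F)$.

In particular $R_0(F)\le e^\beta B_0$. For $j\ne F$, Step 1 and (12) give $R_0(j)\le e^\eta M_0\le e^\beta B_0$. It remains to prove that
$$R_0(D)>\gamma e^\beta B_0.\tag{13}$$

*Step 3: waiting looks better.* The right side of (13) equals $\mathbb E\sum_{t=1}^km_tW_t$, where $W_t=\gamma e^\beta\pi_tP_t(F)$. Let $\sigma\ge1$ be the first special date after 0. Consider the plan that keeps $D$ until $\sigma$, then buys the asset of age 0 and keeps it. Denote its wealth by $W_t'$, and put
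$$\sigma_t=\min\{\sigma,t\},\qquad\Delta_t=\sum_{s=t-\sigma_t}^{t-1}h_s .$$
We claim that
$$\log(W_t'/W_t)\ge\theta\Delta_t\mathbb 1_{\{t\text{ ordinary}\}}-f\sigma_t.$$
For $t\le\sigma$ this holds because $W_t'=e^{-ft}$ and $W_t\le\pi_t$. For ordinary $t>\sigma$ it is an equality. For special $t>\sigma$ the left side is
$$-f\sigma+\theta\big(\Delta_t-\omega(t-\sigma,0)+\omega(t,0)\big),$$
and the expression in parentheses is nonnegative by the second inequality in (8).

Since $W_t'-W_t\ge W_t\log(W_t'/W_t)$, we obtain
$$\frac{R_0(D)}{\gamma e^\beta}-B_0\ge\theta\,\mathbb E\sum_tm_t\pi_t\Delta_t\mathbb 1_{\{t\text{ ordinary}\}}-f\,\mathbb E\sum_tm_t\sigma_t.\tag{14}$$
We have $m_{t+1}\ge\alpha_th_t$ because $S_{t+1}\le1$, and $\pi_{t+1}\ge\gamma\alpha_t^\kappa$ because $e^{-h}\ge1-h$. By independence,
$$\mathbb E\{\Delta_{t+1}\mathbb 1_{\{t+1\text{ ordinary}\}}\}=(1-\epsilon)\sum_{s\le t}(1-\epsilon)^{t-s}h_s .$$
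So the first term on the right of (14) is at least $\theta\gamma(1-\epsilon)J_\epsilon(\alpha)/\epsilon$.

For the second term, let $M_s^\circ$ be the value of $M_s$ on the event $\{\sigma>s\}$. By (5) and (11), the special value of $M_{s+1}$ is at least $\gamma^2$ times its ordinary value. As $M_s\ge\mathbb E_sM_{s+1}$, we get $M_s^\circ\ge(1-\epsilon+\epsilon\gamma^2)M_{s+1}^\circ$. Therefore
$$\mathbb E\sum_tm_t\sigma_t=\sum_{s\ge0}(1-\epsilon)^sM_s^\circ\le\frac{M_0}{\epsilon\gamma^2}\le\frac1{\epsilon\gamma^3}.$$
Finally $\theta\gamma^4(1-\epsilon)>\kappa e^{-16\epsilon}$, so the right side of (14) is positive. This proves (13), and Lemmas 1 and 2 give the theorem. ∎

**Proof of Corollary 1.** For $x\in(0,1)$, $t=\lfloor xk\rfloor$ and fixed $j\ge0$, we have $kh_{t-j}\to-A'(x)/A(x)$. Fatou's lemma gives $\liminf_kkJ_\kappa(\alpha^{(k)})\ge\int_0^1A^{\kappa-1}A'^2$, and Theorem 1 applies with $\epsilon=\kappa$.

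By log-concavity $h_t$ is nondecreasing, so $V=I$. The Cauchy–Schwarz inequality gives
$$\frac{(\alpha_t-\alpha_{t+1})^2}{\alpha_t}\le\frac1k\int_{t/k}^{(t+1)/k}\frac{A'^2}A .$$
Sum over $t$ and use Proposition 1. ∎

**Proof of Theorem 2.** The upper bounds follow from Proposition 1 and Table 1.

(i) Put $\epsilon=\kappa$ and $\nu=(1+\kappa)/2$, and fix $b\in(0,1)$. By Theorem 1 we need only consider weights with $J_\epsilon(\alpha)\le4/k$. Let $n\le k$ be the first index with $\alpha_n<b$. The terms with $s=t$ in $J_\epsilon$ show that
$$h_t\le\bar h:=\frac2{b\sqrt{\epsilon k}}\qquad(t<n).$$
Take $k$ so large that $\bar h<1$. Put $g_t=\alpha_t^\nu h_t$ and $q=(1-\epsilon)(1-\bar h)$. Let $Q$ be the positive definite matrix $(q^{|s-t|})_{0\le s,t<n}$. For $s\le t<n$ we have $(\alpha_t/\alpha_s)^\nu\ge(1-\bar h)^{t-s}$, and so
$$J_\epsilon(\alpha)\ge\frac\epsilon2\,g^{\mathsf T}Qg .$$
The vector with coordinates $w_t=(1-q+q\mathbb 1_{\{t=0\}}+q\mathbb 1_{\{t=n-1\}})/(1+q)$ satisfies $Qw=(1,\dots,1)^{\mathsf T}$. By the Cauchy–Schwarz inequality,
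$$\Big(\sum_{t<n}g_t\Big)^2=(g^{\mathsf T}Qw)^2\le g^{\mathsf T}Qg\cdot\frac{(1-q)k+2}{1+q}.$$
Moreover $\alpha_t^\nu-\alpha_{t+1}^\nu\le\nu g_t/(1-\bar h)$, whence $\sum_{t<n}g_t\ge(1-\bar h)(1-b^\nu)/\nu$.

These estimates are uniform in $\alpha$. Let $k\to\infty$ and then $b\to0$. Theorem 1 gives
$$\liminf_{k\to\infty}kL_k\ge\kappa e^{-16\kappa}\,\frac{4(1-\kappa/2)}{(1+\kappa)^2}\ge4\kappa e^{-19\kappa}.$$

(ii) Use the test market that consists of cash and $D$ alone, with $f<(1-\gamma)^{1/\gamma}/\mathbb E\tau$. If $\alpha_{t+1}>0$, then (5) and Bernoulli's inequality give
$$\frac{M_t}{M_{t+1}}\ge1+\frac{\gamma h_t}{1-h_t}\ge(1-h_t)^{-\gamma}.$$
Thus $M_t\le M_0\alpha_t^\gamma$ for all $t$. Keeping $D$ forever and applying Jensen's inequality, we find
$$R_0(D)\ge\sum_{t\ge1}m_te^{-ft}=M_0-\sum_{t\ge0}(1-e^{-f})e^{-ft}M_t\ge M_0\big(1-(f\,\mathbb E\tau)^\gamma\big)>\gamma M_0 .$$
By (3), the value of cash is at most $M_0$. Now apply Lemmas 1 and 2. ∎

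**Proof of Theorem 3.** Only the lower bounds need proof. Put $\theta=\kappa/4$ and $u_a=\theta\,\mathbb 1_{\{h_a>h_{a-1}\}}$. We use cash, $D$ and $k+1$ ladder assets with ages as before, but with no special dates. A period begun at age $a$ has log-return
$$\xi_a=2\theta\,\mathbb 1_{\{a=0\}}-u_a+(1-h_a)u_{a+1}\quad(a<k),\qquad\xi_k=-\kappa .$$
This is a deterministic test market, with $P=\exp(u_a-\theta-2\theta\,\mathbb 1_{\{a=0\}})$ at age $a$.

(i) Put $\Lambda=\sum_t\alpha_t(h_t-h_{t-1})^+$. Then $\Lambda=(V+I)/2\ge V/2$ and $\Lambda\le1$. Let $f=\lambda\theta\Lambda$ with fixed $\lambda\in(0,1)$. The constants in the error terms below depend only on $\alpha$.

Write $\varrho_t(j)=\log(R_t(j)/M_t)$ for $t<k$, and let $F$ have age 0 at date 0. By (3), $\max_i\varrho_t(i)-\kappa\le-\theta\le-u_t$. By (5), $\tilde h_t=h_t+O(\kappa)$. Backward induction in (4) therefore gives
$$\varrho_t(F)=\xi_t-(1-h_t)u_{t+1}+O(\kappa^2)=2\theta\,\mathbb 1_{\{t=0\}}-u_t+O(\kappa^2).$$
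For $j\ne F$, (3) gives $\varrho_0(j)\le\theta\le2\theta-u_0$. Hence
$$\max_j\varrho_0(j)\le2\theta-u_0+O(\kappa^2).$$

Now consider keeping $D$ for one period, then buying the asset of age 0 and keeping it. The numbers $m_{t+1}/M_0=\alpha_th_t+O(\kappa)$ sum to 1, so
$$\varrho_0(D)\ge-f-(1-h_0)\kappa+\sum_{a<k}\alpha_{a+1}\xi_a-O(\kappa^2).$$
Summation by parts gives $\sum_{a<k}\alpha_a\xi_a=2\theta-u_0$ and $\sum_{a<k}\alpha_ah_a\xi_a=2\theta h_0-\theta\Lambda$. Since $\alpha_{a+1}=\alpha_a-\alpha_ah_a$ and $\kappa\ge2\theta$,
$$\varrho_0(D)+\kappa-\max_j\varrho_0(j)\ge(1-\lambda)\theta\Lambda-O(\kappa^2).$$
This is positive for small $\kappa$. Apply Lemmas 1 and 2, and let $\lambda\to1$.

(ii) Now $h_a=1/(k-a)$, $\theta\le1/20$ and $\xi_a=2\theta\,\mathbb 1_{\{a=0\}}-\theta h_a$ for $a<k$. Put
$$f=\frac{\theta(H_{k-1}+3/2)}k,\qquad g=e^{-2\theta},\qquad\pi_s=e^{-\theta(H_k-H_{k-s})}.$$
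Here we may take $P=g$ at age 0 and $P=1$ at all other ages. By (3), the asset of age 0 has $R_t\le M_t/g$ and every other asset has $R_t\le M_t$.

The hazard rates increase. So, by (6), a dollar kept in a ladder asset of age $a\le t$ from date $t<k$ on has value at least $(1-\theta/\gamma)M_t>gM_t$. For $a=0$ there is an additional factor $1/g$. It follows that the asset of age 0 is always strictly the best purchase. Since $\gamma/g=g$, it also follows that once bought it is strictly better kept than sold.

By Lemma 1, the wealth of the optimal plan is therefore a convex combination $\sum_{j=0}^kw_jW_j$, where $W_j$ corresponds to leaving $D$ at date $j$:
$$W_j(t)=e^{-ft}\quad(t\le j),\qquad W_j(t)=e^{-fj}g\,\pi_{t-j}\quad(t>j).$$
Put $\Phi_j=\sum_{t=1}^kW_j(t)/W_1(t)$. We show that $\Phi_0<k$ and $\Phi_j\le k$ for all $j$. If $w_0>0$, the inequality $\log x\le x-1$ then gives $\sum_t\log(S_t/W_1(t))<0$, contrary to optimality. Hence there is no trade at date 0, and Lemma 2 gives $L(\alpha)\ge f\ge\kappa\log k/(4k)$.

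First, $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\Phi_0\le e^f\Big(g+\sum_{u=1}^{k-1}e^{-\theta/u}\Big)\le e^f\big(k-\theta(H_{k-1}+2)+3\theta^2\big)<e^f(1-f)k\le k .$$
Clearly $\Phi_1=k$. Next, put $\Gamma=\sum_{u=2}^k(e^{\theta/u}-1)$ and $\varphi=(k-1)f$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get, for large $k$,
$$\Gamma+1/g-1\le\theta(H_k+1)+5\theta^2\le\varphi.\tag{15}$$
The same inequality gives $e^{\theta/(u+1)}+e^{-\theta/u}\le2$, so the sequence $e^{\theta H_u}$ is concave. Consequently, for $1\le i\le k-1$,
$$\Phi_{i+1}\le1+\frac1g\sum_{s=1}^i\frac{e^{-fs}}{\pi_s}+e^{-fi}(k-1-i+i\Gamma).\tag{16}$$
The sequence $-\log\pi_s$ is convex and starts at 0, and $-\log\pi_{k-1}\le\varphi$. Hence $e^{-fs}/\pi_s\le1$ for $s\le k-1$.

Let $i\le k/2$ and $x=fi$. By (15) and (16), $\Phi_{i+1}\le k$ holds if
$$\frac{e^x-1}g\le\varphi\,\frac{e^x-1-x}x .$$
Since $x(e^x-1)\le(x+2)(e^x-1-x)$, it suffices that $x+2\le g\varphi$. This is true for large $k$, because $x\le kf/2$, $g>0.9$ and $\varphi\to\infty$.

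Finally let $i>k/2$. The last term of (16) is at most $ke^{-\varphi/2}(1+\varphi)=o(k)$. If $s/k\to x\in(0,1)$, then $\pi_s\to(1-x)^\theta$ and $e^{-fs}\to0$. By bounded convergence the sum in (16) is $o(k)$ too, uniformly in $i$. ∎

**Proof of Theorem 4.** At each date one asset is *high*, with price 1, and the other is *low*, with price $e^{-3\kappa/4}$. The dates are independent. The first asset is high with probability $3/4$ at even dates and with probability $1/4$ at odd dates. The parity and the last two outcomes form an irreducible chain with eight states. An exchange yields at most $r=e^{-\kappa/4}$ shares per share sold, with equality only when the high asset is sold.

Consider a plan of length $k$ made at a date labelled 0. Call the asset that is more likely to be high at date $k$ the *target*. We claim that if the target is now low, every optimal plan moves all wealth into it at once.

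Let $N$ and $N'$ be the numbers of shares of the target and of the other asset. No trade increases $N+rN'$. Let $c$ be its initial value. Moving at once and holding gives $c$ shares of the target; call the resulting wealth $S_k$. The expected price of the other asset at date $k$, in units of the target, is
$$v=\tfrac34e^{-3\kappa/4}+\tfrac14e^{3\kappa/4}<r .$$
Indeed, with $x=e^{\kappa/2}$ this inequality reads $(x-1)(x^2+x-3)<0$, which holds for $0<\kappa\le1/2$.

For any plan, with $N,N'$ counted after the trade of date $k-1$, independence gives
$$\mathbb E\{S_k'/S_k\}=\mathbb E\{N+vN'\}/c\le1 .$$
Suppose the plan keeps some of the other asset at date 0. With positive probability the target is high at all dates $1,\dots,k-1$. Those shares must then be kept or given up at a rate below $r$, so the inequality is strict. Jensen's inequality proves the claim.

Divide the dates into consecutive pairs. If the same length is used at both dates of a pair, the two targets differ. With probability at least $1/16$, independently across pairs, each target is low at its own date. In that event all wealth is exchanged at the second date, and the total number of shares is multiplied by $r$. The total never increases, and it bounds the wealth. Hence
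$$\mathbb ES_n\le\text{const}\cdot\Big(1-\frac{1-r}{16}\Big)^{n/2-o(n)}.$$
In case (i) this uses that the length changes only $o(n)$ times. For constant lengths the bound is uniform in the length, so it holds in case (ii) as well.

Since $(1-r)/32\ge15\kappa/2048>\kappa/140$, Markov's inequality and the Borel–Cantelli lemma give $\limsup_n\frac1n\log S_n\le-\kappa/140$ a.s. Holding either asset has growth rate 0. ∎

## References

[1] Algoet, P., Cover, T.: Asymptotic Optimality and Asymptotic Equipartition Properties of Log-optimum Investment. Annals of Probability 16, 876–898 (1988)

[2] Bravo, M., Cominetti, R., Lee, J.: Minimax-optimal Halpern Iterations for Lipschitz Maps. arXiv:2601.15996 (2026)

[3] Contreras, J.P., Cominetti, R.: Optimal Error Bounds for Non-expansive Fixed-point Iterations in Normed Spaces. Mathematical Programming 199, 343–374 (2023)

[4] Györfi, L., Vajda, I.: Growth Optimal Investment with Transaction Costs. In: Algorithmic Learning Theory, LNCS 5254, pp. 108–122. Springer (2008)

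[5] Jouini, E., Kallal, H.: Martingales and Arbitrage in Securities Markets with Transaction Costs. Journal of Economic Theory 66, 178–197 (1995)

[6] Lee, J., Ryu, E.K.: Optimal Non-asymptotic Rates of Value Iteration for Average-reward MDPs. arXiv:2504.09913 (2025)

[7] Lin, M., Liu, Z., Wierman, A., Andrew, L.L.H.: Online Algorithms for Geographical Load Balancing. In: International Green Computing Conference (2012)

[8] Müller, M.A., Grüne, L.: Economic Model Predictive Control without Terminal Constraints for Optimal Periodic Behavior. Automatica 70, 128–139 (2016)

[9] O'Donoghue, T., Rabin, M.: Doing It Now or Later. American Economic Review 89, 103–124 (1999)

[10] Sabach, S., Shtern, S.: A First Order Method for Solving Convex Bilevel Optimization Problems. SIAM Journal on Optimization 27, 640–660 (2017)

[11] Schäfer, D.: Nonparametric Estimation for Financial Investment under Log-Utility. PhD Dissertation, University of Stuttgart. Shaker Verlag, Aachen (2002)

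[12] Schwenkel, L., Briem, D., Müller, M.A., Allgöwer, F.: On Discount Functions for Economic Model Predictive Control without Terminal Conditions. arXiv:2405.14361 (2024)

[13] Schwenkel, L., Hadorn, A., Müller, M.A., Allgöwer, F.: Linearly Discounted Economic MPC without Terminal Conditions for Periodic Optimal Operation. Automatica 159, 111393 (2024)

[14] Strotz, R.H.: Myopia and Inconsistency in Dynamic Utility Maximization. Review of Economic Studies 23, 165–180 (1955)
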